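# A Short Convergence Proof for Dynamic Mini-batch SGD: Counting the Total Cost of Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When a training job shares a cluster, its number of machines can change from step to step, and the gradient noise changes with it. Lin *et al.* state a non-convex convergence theorem for SGD in this setting, with a learning rate proportional to a power of the machine count. We give a short self-contained analysis, based on the fact that their learning rates make the total noise term exactly equal to the initial optimality gap.

Their theorem is false with its printed threshold on the number of steps, as we show by two counterexamples. A single chain of inequalities proves a corrected version, which is stronger than what their argument establishes. One further paragraph recovers their exact bound, constant included, for every exponent once the number of steps is large enough.

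## 1. Introduction

In elastic distributed training, machines join and leave a running job. More machines give a less noisy gradient, which suggests taking a longer step. Lin *et al.* [5, Appendix B.2, Theorem 2] analyze the rule $\eta_t\propto k_t^\beta$, where $k_t$ is the number of machines at step $t$. They claim that after $T>T_0$ steps, some iterate has expected squared gradient at most an explicit quantity, which we call $R$.

Their proof introduces a weighted average of squared gradients, quotes a two-term bound on it from Ghadimi and Lan [4], and balances the two terms. There are two gaps. Each balanced term equals $R$, so the argument gives $2R$. Also, the quoted bound needs small learning rates, which $T>T_0$ does not ensure when $\beta>1/2$.

The statement therefore has to be corrected before it can be proved. This paper provides:

1. A direct proof of the bound $R/(1-h/2)$ whenever $h<2$, where $h$ is the largest learning rate times the smoothness constant. The argument of [5] yields $2R$ for $h\le1$.
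2. The exact bound $R$, for every $\beta\ge0$, with $T_0$ replaced by a problem-dependent threshold.
3. Counterexamples showing that $T>T_0$ does not imply the bound $R$, and that for $\beta>1/2$ it does not imply any constant multiple of $R$.

The one-step descent estimate that we use is classical. Section 4 explains what is shorter here and what is inherited.

## 2. Background

### 2.1 SGD with a Varying Number of Machines

Starting from a fixed $w_0\in\mathbb R^d$, SGD computes
$$
w_t=w_{t-1}-\eta_t g_t,\qquad t=1,\dots,T,
$$
where $g_t$ is a stochastic gradient obtained from $k_t$ machines. We use the hypotheses of [5], including the unbiasedness assumed in its Section 3.2.

**Assumption 1.** The loss $L$ is twice differentiable, with $-CI\preceq\nabla^2L\preceq CI$, and $L_\Delta=L(w_0)-\inf L$ is positive and finite. The machine counts form a deterministic sequence with $1\le k_t\le K$. For some $\sigma_1>0$,
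$$
\mathbb E[g_t\mid g_1,\dots,g_{t-1}]=\nabla L(w_{t-1}),
\qquad
\mathbb E\|g_t-\nabla L(w_{t-1})\|^2\le\frac{\sigma_1^2}{k_t}.
$$

Write $G_t=\mathbb E\|\nabla L(w_t)\|^2$. Since $\nabla L$ is Lipschitz, induction shows that $w_t$ and $g_t$ are square integrable. Hence all expectations below are finite.

### 2.2 Learning Rate Scaling

The constants of [5] are
$$
T_0=\frac{2CKL_\Delta}{\sigma_1^2},\qquad
C_1=\sqrt{\frac{2L_\Delta}{C\sigma_1^2}},\qquad
C_2=\sqrt{2C\sigma_1^2L_\Delta}.
$$
For $\beta\ge0$, let $Q=\sum_{t=1}^Tk_t^{2\beta-1}$. The learning rates and the target bound are
$$
\eta_t=\frac{C_1k_t^\beta}{\sqrt Q},
\qquad
R=\frac{C_2\sqrt Q}{\sum_{t=1}^Tk_t^\beta}. \tag{1}
$$
The statement printed in [5] is that $T>T_0$ implies $\min_{t\le T}G_t\le R$.

## 3. Methods

### 3.1 Convergence in Non-convex Optimization

Let $h=C\max_t\eta_t$ and $\kappa=\max(1,K^{2\beta-1})$.

**Theorem 2 (Convergence with a Varying Machine Count).** *Suppose Assumption 1 holds, let $\beta\ge0$, and use the learning rates (1).*

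*(a) If $h<2$, then*
$$
\min_{0\le t<T}G_t\le\frac{R}{1-h/2}.
$$
*We always have $h\le\sqrt{\kappa T_0/T}$. In particular, when $T>\kappa T_0$ the bound applies and is less than $2R$.*

*(b) Fix $L,w_0,C,\sigma_1,K$ and $\beta$. There is a $T_1$ such that, for all $T>T_1$ and all sequences of machine counts,*
$$
\min_{0\le t<T}G_t\le R .
$$

**Remark 1.** For $\beta\le1/2$ we have $\kappa=1$, so part (a) applies under the original condition $T>T_0$. For every $\beta$, the factor $1/(1-h/2)$ tends to $1$ as $T$ grows.

**Remark 2.** The case made in [5] for linear scaling is unaffected. As observed there, Cauchy–Schwarz gives $R\ge C_2/\sqrt{\sum_tk_t}$, with equality at $\beta=1$.

*Proof of Theorem 2(a).* Substituting (1) gives
$$
\sum_t\frac{C\eta_t^2}{2}\cdot\frac{\sigma_1^2}{k_t}=L_\Delta,
\qquad
R\sum_t\eta_t=2L_\Delta. \tag{2}
$$
By Taylor's theorem,
$$
L(w_t)-L(w_{t-1})\le-\eta_t\nabla L(w_{t-1})^\top g_t+\frac{C\eta_t^2}{2}\|g_t\|^2.
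$$
By Assumption 1, the inner product has mean $G_{t-1}$, and $\mathbb E\|g_t\|^2\le G_{t-1}+\sigma_1^2/k_t$. Take expectations, sum over $t$, and use the first identity in (2):
$$
-L_\Delta\;\le\;\mathbb EL(w_T)-L(w_0)\;\le\;L_\Delta-\Big(1-\frac h2\Big)\sum_t\eta_tG_{t-1}. \tag{3}
$$
Thus $(1-h/2)\sum_t\eta_tG_{t-1}\le2L_\Delta=R\sum_t\eta_t$, so some $G_{t-1}$ is at most $R/(1-h/2)$.

Finally, each term of $Q$ is at least $K^{2\beta-1}/\kappa$. Hence $h^2\le T_0K^{2\beta-1}/Q\le\kappa T_0/T$. ∎

### 3.2 Recovering the Exact Constant

In a long run, the first few gradients are much larger than the smallest one. Their surplus in (3) cancels the factor $1/(1-h/2)$.

*Proof of Theorem 2(b).* Let $m=\min_{t<T}G_t$. We may assume $G_0>0$. Fix an integer $N\ge4CK^\beta L_\Delta/G_0$, and take $T>\max(N,\kappa T_0)$, so that $h<1$. By part (a), both $h$ and $m\le2R\le2C_2\sqrt{\kappa/T}$ tend to $0$ as $T\to\infty$, uniformly in the machine counts.

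Since $\|\nabla L(w_t)-\nabla L(w_{t-1})\|\le h\|g_t\|$, the triangle inequality in mean square gives
$$
\sqrt{G_t}\ge\sqrt{G_{t-1}}-h\big(\sqrt{G_{t-1}}+\sigma_1\big),
\quad\text{so}\quad
\sqrt{G_t}+\sigma_1\ge(1-h)^t\big(\sqrt{G_0}+\sigma_1\big).
$$
For all large $T$, it follows that $G_t-m\ge G_0/2$ for $0\le t<N$. Every $\eta_t$ is at least $h/(CK^\beta)$, so the choice of $N$ gives $\sum_t\eta_t(G_{t-1}-m)\ge2hL_\Delta$. Together with (3) and $h<1$, this yields
$$
m\sum_t\eta_t\le\frac{2L_\Delta}{1-h/2}-2hL_\Delta\le2L_\Delta=R\sum_t\eta_t. \qquad ∎
$$

## 4. Related Work

### 4.1 Upper Bounds for Non-convex SGD

Summing the one-step descent inequality is the method of Ghadimi and Lan [4, Theorem 2.1]. The closest and simplest earlier analysis that we know is that of Umeda and Iiduka [6, Lemma 2.1]. They prove a two-term bound for arbitrary batch sizes and learning rates below $2/C$. In their finite-sum setting, substituting (1) into that bound gives an estimate of the form in Theorem 2(a). For a fixed batch size, Drori and Shamir [2] make this substitution and note that the constant $C_2$ appears in the limit.

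Compared with the route through [4] and [5], our proof needs no imported convergence result, random output index, normalized average, or optimization over a base learning rate. Compared with [6], the saving is modest. Identity (2) removes the intermediate two-term bound, but the descent mechanism is the same, and we do not claim it as new. We are not aware of an earlier statement of Theorem 2(b) or an earlier correction of [5].

### 4.2 Worst-case Examples

Quadratics and Huber-type functions are standard hard instances for gradient descent; see Drori and Teboulle [3]. Drori and Shamir [2] combine a direction of constant slope with curved directions that receive the noise, and Proposition 3 borrows this arrangement. Lower bounds for general stochastic algorithms are given by Arjevani *et al.* [1].

## 5. Counterexamples

These examples are not used in the proof of Theorem 2. They show that the printed statement has to be changed. Both use convex losses and Gaussian noise. Both also control every iterate $w_0,\dots,w_T$, so the indexing convention does not matter.

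### 5.1 Fixed Number of Machines

**Proposition 3.** *For every $\beta\ge0$ and $h\in(0,1)$, there is an instance of Assumption 1 with $T_0=h^2T<T$ on which the learning rates (1) give $G_t=(1+h/4)R$ for all $0\le t\le T$.*

**Remark 3.** Consequently, no constant multiple of $T_0$ can serve as $T_1$ in Theorem 2(b). A factor $1+\Theta(h)$ in Theorem 2(a) is also unavoidable for small $h$.

*Proof.* Take $C=\sigma_1=K=1$, and put
$$
v=\frac h{2-h},\qquad a=\sqrt{h+h^2/4-v}.
$$
Since $h/2+h^2/4<v<h$, we have $0<a^2<h/2$. Define $\varphi$ by $\varphi(0)=\varphi'(0)=0$ and $\varphi''(y)=\max(0,1-|y|/(2a))$. Then $\varphi'(y)=a$ for $y\ge2a$. Let
$$
L(x,y)=\tfrac12x^2+\varphi(y),\qquad g_t=\nabla L(w_{t-1})+(\xi_t,0),
$$
where the $\xi_t$ are independent standard Gaussians. We have $0\preceq\nabla^2L\preceq I$ and $\min L=0$.

Because $a^2<h/2$, we can choose $T$ so large that
$$
\frac{Th^2}2\ge\frac v2+\varphi(2a)+Tha^2=L(\sqrt v,\,2a+Tha).
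$$
Set $x_0=\sqrt v$, and choose $y_0\ge2a+Tha$ with $L(x_0,y_0)=Th^2/2$. Then $T_0=h^2T$ and $\eta_t=R=h$.

The first coordinate obeys $x_t=(1-h)x_{t-1}-h\xi_t$. Since $(1-h)^2v+h^2=v$, we have $\mathbb Ex_t^2=v$ for every $t$. The second coordinate is $y_t=y_0-tha\ge2a$. Therefore $G_t=v+a^2=(1+h/4)R$. ∎

### 5.2 Decreasing Number of Machines

**Proposition 4.** *For every $\beta>1/2$ and integer $n\ge1$, there is an instance of Assumption 1 with $T>T_0$ on which the learning rates (1) give $h=2$ and $G_t\ge nR$ for all $0\le t\le T$.*

**Remark 4.** This includes linear scaling. It also shows that at the endpoint $h=2$ of Theorem 2(a), no constant multiple of $R$ is a valid bound.

*Proof.* Take $C=\sigma_1=1$ and $L(w)=w^2/2$ on $\mathbb R$, with independent noise $\mathcal N(0,1/k_t)$. Let $T=5n$. Use $K$ machines for the first $n$ steps and one machine afterwards, so that $Q=nK^{2\beta-1}+4n$. Start at $w_0=2\sqrt Q/K^\beta$. Then
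$$
\eta_t=2(k_t/K)^\beta,\qquad
T_0=4n+16nK^{1-2\beta},\qquad
R=\frac{w_0^2}{\sum_t\eta_t}\le\frac{w_0^2}{2n}.
$$
Each of the first $n$ steps multiplies $\mathbb Ew_t$ by $-1$, and each later step multiplies it by $1-2K^{-\beta}$. For large $K$, we therefore have $T_0<T$ and
$$
G_t\ge(\mathbb Ew_t)^2\ge(1-2K^{-\beta})^{8n}w_0^2\ge\frac{w_0^2}2\ge nR. \qquad ∎
$$

## 6. Conclusion and Future Work

Under the learning rates of Lin *et al.*, the noise terms add up to $L_\Delta$, and the loss can fall by at most $L_\Delta$. Inequality (3) combines these two facts and proves the convergence rate. Their exact bound holds for all sufficiently long runs, but not at the printed threshold.

For $h<1$, the best uniform factor in front of $R$ lies between $1+h/4$ and $1/(1-h/2)$, and we have not determined it. Like the original theorem, our analysis concerns SGD without momentum.
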